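\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\bar{\Omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global Consistency in Anisotropic Two-Crowd Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In anisotropic models of Hughes type, the direction fields of two crowds solve a coupled system of Hamilton-Jacobi-Isaacs equations in each time slice. The consistency test of Cartee and Vladimirsky makes the Nash equilibrium unique at a single point, once the gradients of both value functions are given. We study the system itself, for fixed densities in polygonal rooms, requiring the equations to hold along every path. For constant densities and anisotropic real-analytic velocity profiles that pass the pointwise test, we prove that every room has a unique equilibrium if and only if both profiles are ellipses with a focus at the origin. In the standard exponential model, any positive constant densities passing the test admit infinitely many smooth equilibria in some convex room. For the elliptical profiles we prove existence for any number of crowds and arbitrary continuous densities, and uniqueness under an explicit bound on their gradients. Finally, in any smooth model of this class that penalizes head-on motion, no upper bound on the densities guarantees uniqueness in every room.
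\end{abstract}

\noindent{\bf Keywords.} pedestrian dynamics, Hughes' model, systems of Hamilton-Jacobi equations, Nash equilibrium, Randers metrics, hyperbolic conservation laws

\smallskip
\noindent{\bf AMS subject classifications.} 35F50, 49N70, 35L65, 91D10.

\section{Introduction.}
\label{s:Intro}
Many macroscopic descriptions of crowds assume that each pedestrian takes the quickest route to an exit. In the model of Hughes \cite{Hughes}, two crowds $A$ and $B$ evolve according to
\begin{equation}
\label{eq:conservation}
\rho^i_t+\nabla\cdot(\rho^i v^i u^i)=0,\qquad i\in\{A,B\},
\end{equation}
where $v^i$ is the speed and the unit vector $u^i$ is the direction of a time-optimal path, planned from the current densities. Later models let the speed depend also on the angle between $u^A$ and $u^B$ \cite{Jiang,Wong,Hanseler}. Each crowd's optimal directions then depend on those of the other, and every time slice is a non-zero-sum game.

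Cartee and Vladimirsky \cite{CV} asked when such a model is \emph{consistent}, in the sense that the densities determine the direction fields almost everywhere. Without this, the flux in \eqref{eq:conservation} is ambiguous. They fixed a point and the gradients of both value functions there, and found a range of densities for which the resulting game on $S^1\times S^1$ has a unique Nash equilibrium. This makes the Hamiltonians of the two crowds single-valued. But the gradients are themselves unknowns, and it remains to decide whether the coupled Hamilton-Jacobi-Isaacs (HJI) system has exactly one solution. That is the subject of this paper.

The comparison principle for viscosity solutions does not apply, since the equations are coupled through their gradients. For differential games in one space dimension, Bressan and Shen \cite{BS1} obtained Nash equilibria from small solutions of hyperbolic conservation laws, and Bressan and Priuli \cite{BP} found both uniqueness and non-uniqueness in stationary problems. In several dimensions the corresponding Cauchy problems are generically ill-posed \cite{BS2}. We are not aware of an earlier global existence or uniqueness theorem for the two-crowd HJI system. We formulate it in section \ref{s:Game}, for fixed densities in polygonal rooms. Since walkers can follow walls and shocks, we require the equations to hold along every path.

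In section \ref{s:Ellipses} we identify a class of models that can be solved globally. In these models the reciprocal of the speed is an affine function of the cosine of the crossing angle; that is, each velocity profile is an ellipse with a focus at the origin. We show that an equilibrium in pure strategies exists in every room, for any number of crowds and all continuous densities, with no smallness assumption. It is unique for constant densities of any size, and more generally under an explicit bound on the density gradients.

In section \ref{s:Uniform} we prove the converse for constant densities. Among anisotropic real-analytic profiles that pass the test of \cite{CV}, these ellipses are the \emph{only} ones that are consistent in every room. For any other pair, the characteristics of the HJI system differ from the pedestrians' trajectories, and a triangular room already has a continuum of equilibria. For the exponential penalties of \cite{Jiang,Hanseler} we construct infinitely many $C^\infty$ equilibria in a convex quadrilateral, at any positive constant densities that pass the test. No admissibility condition on shocks can remove these.

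In section \ref{s:Low} we allow the densities to vary. For every smooth model in our class that penalizes head-on motion, we construct a room with arbitrarily low smooth densities and two equilibria, in which parts of both crowds walk in almost opposite directions. So an upper bound on the densities never ensures consistency in all rooms, and the gradient condition of section \ref{s:Ellipses} cannot simply be dropped. We conclude with the implications for modeling and some open questions in section \ref{s:Conclude}.

\section{Differential Game Formulation.}
\label{s:Game}
A \emph{room} is a bounded connected open set $\Omega\subset\R^2$, bounded by finitely many disjoint simple closed polygons, together with a nonempty closed exit $\Gamma^i\subset\partial\Omega$ for each crowd. A \emph{path} is a Lipschitz curve in $\cO$. The path distance in $\cO$ is equivalent to the Euclidean one, and $d_\Omega$ denotes the diameter in this distance. We write $e(a)=(\cos a,\sin a)$ and $e(a)^\perp=e(a+\pi/2)$.

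It is convenient to work with the \emph{slowness}, the reciprocal of the speed. If the crowds walk in directions $u^A=e(a)$ and $u^B=e(b)$, and $\psi=a-b$, their slownesses are $c\,g_A(\psi)$ and $c\,g_B(\psi)$, where
\begin{equation}
\label{eq:model}
c=c(\rho^A+\rho^B),\qquad g_A(\psi)=g(\rho^B,\psi),\qquad g_B(\psi)=g(\rho^A,\psi).
\end{equation}
Thus $1/g$ is the disagreement penalty of \cite{CV}. We always assume that $c$ and $g$ are smooth and positive, that $g$ is even and $2\pi$-periodic in $\psi$, and that $g+g''>0$, where primes on $g$ denote $\psi$-derivatives. The last condition says that the velocity profile, the polar curve $r=1/(cg)$, has positive curvature. The \emph{exponential model} is
\begin{equation}
\label{eq:exp}
g_i(\psi)=e^{\kappa_i(1-\cos\psi)},
\end{equation}
where $\kappa_i=\beta\bar\rho^2$ or $\kappa_i=\beta\bar\rho$, and $\bar\rho$ is the density of the other crowd. For this model the pointwise test of \cite{CV} is $\kappa_A+\kappa_B<1$.

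Given the field $u^B$, a member of $A$ covers a path $\gamma$ in time $\int F^A(\gamma,\gamma')\,dt$, where $F^A(x,v)=c\,|v|\,g_A(\arg v-b(x))$. We define $F^B$ symmetrically and set $P^i=\nabla_vF^i(x,u^i)$. Explicitly,
\begin{equation}
\label{eq:P}
P^A=c\left(g_A\,e(a)+g_A'\,e(a)^\perp\right),\qquad
P^B=c\left(g_B\,e(b)-g_B'\,e(b)^\perp\right).
\end{equation}
By the strict convexity of the profiles,
\begin{equation}
\label{eq:support}
P^i\cdot v\le F^i(x,v)\quad\text{for } |v|=1,\qquad\text{with equality only for } v=u^i .
\end{equation}
The HJI system of \cite{CV} requires that $\max_{|v|=1}\{-\nabla\varphi^i\cdot v/F^i(x,v)\}=1$, with the maximum attained at $v=u^i$, for both crowds. This is equivalent to
\begin{equation}
\label{eq:HJI}
-\nabla\varphi^A=P^A(x,u^A,u^B),\qquad -\nabla\varphi^B=P^B(x,u^A,u^B).
\end{equation}

We say that a path \emph{follows} a field $u$ if $\gamma'=u(\gamma)$ almost everywhere when $\gamma$ is parametrized by arclength.

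\begin{definition}
\label{def:eq}
Borel fields $u^i:\cO\to S^1$ form an \emph{equilibrium} if there are Lipschitz functions $\varphi^i$ on $\cO$, with $\varphi^i=0$ on $\Gamma^i$, such that for each crowd $i$:
\begin{itemize}
\item[(E1)] along every path, $(\varphi^i\circ\gamma)'=-P^i\cdot\gamma'$ at almost every time;
\item[(E2)] from every $x\in\cO$, some path follows $u^i$ to $\Gamma^i$.
\end{itemize}
Equilibria whose fields agree almost everywhere in $\Omega$ are regarded as the same.
\end{definition}

By (E1) and \eqref{eq:support}, every path from $x$ to $\Gamma^i$ takes at least the time $\varphi^i(x)$, with equality exactly when it follows $u^i$. So $\varphi^i$ is the value function of crowd $i$, and no pedestrian at any starting point gains by deviating.

Condition (E1) implies that \eqref{eq:HJI} holds almost everywhere. It is the chain rule that Bolte and Pauwels \cite{BoltePauwels} use to define conservative fields. Some condition on null sets is needed here: otherwise we could change $u^B$ along a single curve, at no cost to $B$, and create an artificial fast lane for $A$. Note that (E1) holds for every continuous solution of \eqref{eq:HJI} that is $C^1$ on each closed piece of a finite polygonal partition, if on each interface the pair $(u^A,u^B)$ is taken from one side.

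We will recover direction fields from the following lemma, proved in Appendix \ref{app:lemma}. Let $F$ be continuous on $\cO\times\R^2$. Suppose that each $F(x,\cdot)$ is positively $1$-homogeneous, is positive and differentiable away from $0$, and has a strictly convex unit ball. Consider a form $\omega=\sum_jN_j\,d\varphi^j$ with continuous $N_j$ and Lipschitz $\varphi^j$. Along a path we write $\omega(\gamma')=\sum_jN_j(\gamma)(\varphi^j\circ\gamma)'$. Borrowing a term from weak KAM theory, we call $\omega$ \emph{calibrated} for $F$ and an exit $\Gamma$ if
\begin{itemize}
\item[(C1)] $-\int_\gamma\omega\le\int F(\gamma,\gamma')\,dt$ for every path;
\item[(C2)] from every $x\in\cO$, some path to $\Gamma$ gives equality in (C1).
\end{itemize}

\begin{lemma}
\label{lem:field}
If $\omega$ is calibrated, there is a Borel field $u:\cO\to S^1$ such that
\begin{equation}
\label{eq:chain}
\omega(\gamma')=-\nabla_vF(\gamma,u(\gamma))\cdot\gamma'
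\end{equation}
at almost every time along every path. The paths in {\rm (C2)} follow $u$.
\end{lemma}

\section{Elliptical velocity profiles.}
\label{s:Ellipses}
Suppose that $g_i(\psi)=\sigma_i-k_i\cos\psi$. The velocity profiles are then ellipses with a focus at the origin, and the $F^i$ are Randers metrics, familiar from Zermelo's navigation problem \cite{BRS}. The main example is
\begin{equation}
\label{eq:randers}
g(\bar\rho,\psi)=1+\kappa(\bar\rho)(1-\cos\psi),\qquad \kappa\ge0.
\end{equation}
Formula \eqref{eq:P} now gives $P^A=c(\sigma_Au^A-k_Au^B)$, which is \emph{linear} in the pair of directions. The same happens for $n$ crowds with
\[
F^i(x,v)=c(x)\Big(\sigma_i(x)|v|-\sum_{j\ne i}k_{ij}(x)\,u^j(x)\cdot v\Big),
\]
and we treat this case directly, with Definition \ref{def:eq} unchanged. Let $M$ be the matrix with entries $M_{ii}=\sigma_i$ and $M_{ij}=-k_{ij}$, so that $P^i=c\sum_jM_{ij}u^j$. We assume that
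\begin{equation}
\label{eq:dominance}
c,\ M \text{ are continuous on }\cO,\qquad c,\ \sigma_i>0,\qquad
\theta:=\max_{i,x}\ \frac1{\sigma_i}\sum_{j\ne i}|k_{ij}|<1 .
\end{equation}
The last inequality only says that the slowness is positive for all choices of directions. In particular, \eqref{eq:dominance} holds for the model \eqref{eq:randers} with any continuous densities. It makes $M$ invertible, and we write $N=M^{-1}$. Set
\[
\mu_0=(1-\theta)\min_{i,x}c\sigma_i,\qquad \mu_1=(1+\theta)\max_{i,x}c\sigma_i,\qquad L=\mu_1d_\Omega/\mu_0 .
\]
If $M$ is Lipschitz, we also set $\Lambda=\operatorname{Lip}(N)\max_x\|M\|$, using the maximum row sum norm.

\begin{theorem}
\label{thm:ellipses}
Assume \eqref{eq:dominance}. Then the following hold in every room.
\begin{itemize}
\item[(i)] An equilibrium exists.
\item[(ii)] If $M$ is Lipschitz and $L\Lambda<1-\theta$, the equilibrium is unique. In particular, it is unique whenever $M$ is constant.
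\item[(iii)] Let $(c_m,M_m)$ satisfy \eqref{eq:dominance} and converge uniformly to $(c,M)$. Any sequence of corresponding equilibria has a subsequence converging to an equilibrium for $(c,M)$. The value functions converge uniformly, and the direction fields converge in $L^2(\Omega)$.
\end{itemize}
\end{theorem}

\subsection{Reduction to isotropic problems.}
\label{ss:Reduction}
For Lipschitz $\varphi=(\varphi^1,\dots,\varphi^n)$, define $\omega^i=\sum_jN_{ij}\,d\varphi^j$. Condition (E1) for all crowds is equivalent to $\omega^i(\gamma')=-c\,u^i\cdot\gamma'$ for all $i$. Together with Lemma \ref{lem:field}, this gives the following description.
\begin{quote}
\emph{The $\varphi^i$ are the value functions of an equilibrium if and only if, for each $i$, $\varphi^i=0$ on $\Gamma^i$ and $\omega^i$ is calibrated for the isotropic metric $c|v|$ and the exit $\Gamma^i$.}
\end{quote}
In that case
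\begin{equation}
\label{eq:u}
u^i=-\frac1c\sum_jN_{ij}\nabla\varphi^j\qquad\text{almost everywhere in }\Omega .
\end{equation}

Suppose only that all the $\omega^j$ satisfy (C1). Then $|\omega^j(\gamma')|\le c$ on unit-speed paths. Since $d\varphi^i=\sigma_i\omega^i-\sum_{j\neq i} k_{ij}\omega^j$, we obtain on such paths
\begin{equation}
\label{eq:apriori}
|(\varphi^i\circ\gamma)'|\le\mu_1,\qquad\text{and}\qquad
(\varphi^i\circ\gamma)'\le-\mu_0\ \text{ if $\gamma$ gives equality in (C1) for }\omega^i .
\end{equation}
In an equilibrium, therefore, $0\le\varphi^i\le\mu_1d_\Omega$ and the paths in (C2) have length at most $L$. These bounds do not involve the derivatives of $c$ or $M$.

\subsection{Uniqueness and stability.}
\begin{proof}[Proof of Theorem \ref{thm:ellipses}(ii)]
Let $\varphi$ and $\tilde\varphi$ come from two equilibria. Put $z=N(\varphi-\tilde\varphi)$ and $Z=\max_{i,x}|z^i(x)|$. Let $\gamma$ be a path from $x$ to $y\in\Gamma^i$ given by (C2) for $\tilde\omega^i$. By (C1) for $\omega^i$ and an integration by parts,
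\[
0\le\int_\gamma(\omega^i-\tilde\omega^i)=z^i(y)-z^i(x)-\int\big((N\circ\gamma)'Mz\big)^i\,dt
\le z^i(y)-z^i(x)+L\Lambda Z .
\]
At $y$ we have $(Mz)^i=0$, so $|z^i(y)|\le\theta Z$. Hence $z^i(x)\le(\theta+L\Lambda)Z$. Exchanging the two equilibria gives the same bound for $-z^i(x)$. Thus $Z=0$, and the fields agree by \eqref{eq:u}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipses}(iii)]
By \eqref{eq:apriori} the value functions $\varphi_m$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to some $\varphi$. Suppose that uniformly Lipschitz paths $\gamma_m$ on $[0,1]$ converge uniformly to $\gamma$. Then $(\varphi_m\circ\gamma_m)'$ converges weakly to $(\varphi\circ\gamma)'$, and $N_m\circ\gamma_m$ converges uniformly. So $\int_{\gamma_m}\omega_m^i\to\int_\gamma\omega^i$.

Taking $\gamma_m=\gamma$ gives (C1) for $\omega^i$. For (C2), take the corresponding paths $\gamma_m$ from a given point, parametrized with constant speed. Their lengths are bounded, so a subsequence converges. The limit gives equality in (C1), because $\int c|\gamma'|\,dt$ is lower semicontinuous. Thus $\varphi$ comes from an equilibrium. By \eqref{eq:u}, $u_m^i\to u^i$ weakly in $L^2$. All these fields have unit length, so the convergence is strong.
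\end{proof}

When $M$ is constant, $\omega^i=dw^i$ with $w=N\varphi$, and the description in section \ref{ss:Reduction} yields
\begin{equation}
\label{eq:formula}
w^i(x)=\min_{y\in\Gamma^i}\Big\{d_c(x,y)+\sum_{j\ne i}\frac{k_{ij}}{\sigma_i}\,w^j(y)\Big\},
\end{equation}
where $d_c$ is the path distance for the metric $c|v|$. The right hand side is a $\theta$-contraction in the uniform norm. So the equilibrium can be computed by iterating isotropic Eikonal problems that are coupled only through their boundary values.

\subsection{Existence.}
We use the Leray-Schauder theorem in the following form \cite[Theorem 11.6]{GT}. Let $X$ be a Banach space and let $\mathcal H:X\times[0,1]\to X$ be continuous and compact, with $\mathcal H(\cdot,0)=0$. If the fixed points of all the maps $\mathcal H(\cdot,\nu)$ form a bounded set, then $\mathcal H(\cdot,1)$ has a fixed point.

\begin{proof}[Proof of Theorem \ref{thm:ellipses}(i)]
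Replacing $M$ by $cM$, we may take $c=1$. By part (iii), we may also assume that $M$ is smooth.

\emph{Step 1: an operator of Lax-Oleinik type.} For $w\in X=C(\cO)^n$, put $\varphi=Mw$ and $V^i=\sum_j\varphi^j\nabla N_{ij}$. In this proof a path is $1$-Lipschitz and defined on $[0,t]$, with any duration $t\ge0$. For a path from $x$ to $y$, let
\[
J^i(\gamma)=t-\int_\gamma V^i\cdot dx+w^i(y)-w^i(x).
\]
This quantity is additive under concatenation. If $w$ is Lipschitz, it equals $t+\int_\gamma\omega^i$. Define
\begin{equation}
\label{eq:T}
(\cT_Mw)^i(x)=w^i(x)+\min\Big\{\min_\gamma\big[J^i(\gamma)+(t-1)^2\big],\ \min_{\gamma:\,y\in\Gamma^i}\big[J^i(\gamma)+(t-1)_+^2-\varphi^i(y)\big]\Big\},
\end{equation}
where both inner minima are over paths starting at $x$. Note that the term $w^i(x)$ cancels.

For $w$ in a bounded set, the quadratic terms confine $t$ to a bounded interval. So the minima are attained, by the Arzel\`a-Ascoli theorem, and $\cT_Mw$ depends continuously on $w\in X$ and $M\in C^1$. Prepending a path of length $d$ changes the minimized expression, including the term $w^i(x)$, by $O(d)$. Hence $\cT_M$ maps bounded sets to uniformly Lipschitz bounded sets, and is compact.

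\emph{Step 2: a fixed point satisfies {\rm(C1)}.} Let $w=\cT_Mw$. Then $w$ is Lipschitz, and the outer minimum in \eqref{eq:T} is zero at every point. Cut a path of duration $t\ge1$ into $\lfloor t\rfloor$ equal pieces, a device taken from convergence proofs for the Lax-Oleinik semigroup \cite{DS}. This gives
\begin{equation}
\label{eq:long}
J^i(\gamma)\ge-1/\lfloor t\rfloor .
\end{equation}
Cut a path ending at $y\in\Gamma^i$ into pieces of duration $1$ and a last piece of duration at most $1$. This gives
\begin{equation}
\label{eq:exit}
J^i(\gamma)\ge\varphi^i(y).
\end{equation}

Starting from any point, concatenate minimizers of \eqref{eq:T}, and stop once the second alternative is used. We call the result a \emph{chain}. A piece of the first kind has $J^i=-(t-1)^2\le0$. Its duration is bounded away from zero, since $|J^i|\le Ct$. A final piece has $J^i\le\varphi^i(y)$.

Now take any path $\gamma$ and continue it by a chain. If the chain is infinite, apply \eqref{eq:long} to longer and longer initial parts of the concatenation. If it is finite, apply \eqref{eq:exit} to the whole concatenation. In both cases $J^i(\gamma)\ge0$. For unit-speed paths this is (C1).

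\emph{Step 3: a fixed point is an equilibrium.} By Step 2, a piece of the first kind has $t=1$ and $J^i=0$. So it has unit speed and gives equality in (C1). Since Step 2 holds for every crowd, \eqref{eq:apriori} shows that $\varphi^i$ drops by at least $\mu_0$ on each such piece. Therefore all chains are finite.

Taking $t=0$ in \eqref{eq:exit} gives $\varphi^i\le0$ on $\Gamma^i$. For a final piece, the three terms $J^i$, $(t-1)^2_+$ and $-\varphi^i(y)$ are thus nonnegative. Their sum is zero, so each vanishes. This proves (C2). Also, $\varphi^i$ decreases to $0$ along every chain. So $\varphi^i\ge0$ everywhere, and $\varphi^i=0$ on $\Gamma^i$. By section \ref{ss:Reduction}, $\varphi$ comes from an equilibrium.

\emph{Step 4: the homotopy.} We join $0$ to $\cT_I$ by the maps $\nu\cT_I$, and then $\cT_I$ to $\cT_M$ by the maps $\cT_{(1-\nu)I+\nu M}$. The matrices in the second family satisfy \eqref{eq:dominance} uniformly, so its fixed points are bounded by Step 3 and \eqref{eq:apriori}. For $M=I$ we have $V^i=0$ and $\varphi=w$. Hence
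\[
\min\{\min w^i+\tfrac34,\,0\}\le(\cT_Iw)^i\le d_\Omega+d_\Omega^2,
\]
and $w=\nu\cT_Iw$ implies $0\le w^i\le d_\Omega+d_\Omega^2$. The Leray-Schauder theorem now gives a fixed point of $\cT_M$.
\end{proof}

\section{Uniform crowds.}
\label{s:Uniform}
We return to two crowds and general profiles, and suppose that both densities are constant. We can take $c=1$. Put $\lambda_i=-g_i''(\pi)/g_i(\pi)$, and note that $\lambda_i<1$ by convexity. The pointwise test of \cite[section 4]{CV} asks that the product of the absolute slopes of the two best reply maps be less than $1$. At $\psi=\pi$ these slopes are $-\lambda_i/(1-\lambda_i)$, so the test implies
\begin{equation}
\label{eq:test}
\lambda_A+\lambda_B<1.
\end{equation}
This is the only part of the test that we use. In the exponential model, $\lambda_i=\kappa_i$.

\begin{theorem}
\label{thm:classification}
Let $g_A$ and $g_B$ be independent of $x$, real-analytic and non-constant in $\psi$, and let them satisfy \eqref{eq:test}. The following are equivalent:
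\begin{itemize}
\item[(a)] every room has exactly one equilibrium;
\item[(b)] $g_i(\psi)=\sigma_i-k_i\cos\psi$ for both crowds, with constants $\sigma_i$ and $k_i$.
\end{itemize}
If {\rm(b)} fails, some triangular room has a continuum of piecewise constant equilibria. In the exponential model \eqref{eq:exp}, for any $\kappa_A,\kappa_B>0$ with $\kappa_A+\kappa_B<1$, some convex quadrilateral room has an infinite-dimensional family of equilibria with $u^i,\varphi^i\in C^\infty(\cO)$.
\end{theorem}

Since $g_i>0$ forces $|k_i|<\sigma_i$, Theorem \ref{thm:ellipses} shows that (b) implies (a). For the rest of this section we suppose that (b) fails. Renaming the crowds if necessary, we assume that $g_B$ is not affine in $\cos\psi$.

\subsection{Characteristics versus trajectories.}
\label{ss:Char}
Taking the curl of \eqref{eq:HJI} gives two conservation laws, $\nabla\times P^A=\nabla\times P^B=0$, for the state $U=(a,b)$. We will build equilibria from their shocks and simple waves. These are the classical objects of Lax \cite{Lax}; the use of conservation laws to produce Nash equilibria follows Bressan and Shen \cite{BS1}.

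Let $\Pi(U)$ be the matrix with rows $P^A$ and $P^B$. From \eqref{eq:P},
\begin{align*}
\partial_aP^A&=(g_A+g_A'')\,e(a)^\perp, & \partial_bP^A&=-g_A'\,e(a)-g_A''\,e(a)^\perp,\\
\partial_aP^B&=g_B'\,e(b)-g_B''\,e(b)^\perp, & \partial_bP^B&=(g_B+g_B'')\,e(b)^\perp .
\end{align*}
A direction $e(\vartheta)$ is \emph{characteristic} if the Jacobian of $U\mapsto\Pi(U)e(\vartheta)$ is singular. With $\vartheta=a+\eta$, this Jacobian is
\[
\cL(\psi,\eta)=\begin{pmatrix}
(g_A+g_A'')\sin\eta & -g_A'\cos\eta-g_A''\sin\eta\\
g_B'\cos(\psi+\eta)-g_B''\sin(\psi+\eta) & (g_B+g_B'')\sin(\psi+\eta)
\end{pmatrix}.
\]
For a single crowd, the optimal trajectories are characteristics. For two crowds we find
\begin{equation}
\label{eq:key}
\det\cL(\psi,0)=-g_A'(\psi)\,\sin^2\psi\;\frac{d}{d\psi}\left(\frac{g_B'(\psi)}{\sin\psi}\right).
\end{equation}
The last factor vanishes identically only when $g_B$ is affine in $\cos\psi$. By our assumptions and analyticity, \eqref{eq:key} is nonzero at $\psi=\pi-s$ for all small $s>0$. At these angles the walking direction of $A$ is \emph{not} characteristic.

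There is, however, a characteristic direction nearby. The matrix $s^{-1}\cL(\pi-s,s\zeta)$ extends analytically to $s=0$, where it equals
\[
\begin{pmatrix}g_A(\pi)&0\\0&g_B(\pi)\end{pmatrix}
\begin{pmatrix}(1-\lambda_A)\zeta&-\lambda_A(1-\zeta)\\-\lambda_B\zeta&(1-\lambda_B)(1-\zeta)\end{pmatrix}.
\]
The determinant of this limit is $g_A(\pi)g_B(\pi)(1-\lambda_A-\lambda_B)\,\zeta(1-\zeta)$. By \eqref{eq:test}, it has a simple root at $\zeta=0$ and is increasing there. The implicit function theorem gives a root $\eta=\eta(\psi)$ of $\det\cL$ such that, for small $s>0$,
\begin{equation}
\label{eq:eta}
0\neq\eta=O(s^2),\qquad \eta'=O(s),\qquad \partial_\eta\det\cL>0 .
\end{equation}
The sign of $\eta$ is opposite to that of \eqref{eq:key}. The second row of $\cL$ shows that its kernel at this root is spanned by $R=(1,r)$, with $r=O(s)$. The characteristic angle $\Theta(U)=a+\eta(a-b)$ therefore satisfies
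\begin{equation}
\label{eq:gnl}
q:=\nabla_U\Theta\cdot R=1+O(s)>0.
\end{equation}
We also record that
\begin{equation}
\label{eq:turn}
\det\big(P^A,\,(D_UP^A)R\big)=g_A(g_A+g_A'')+O(s)\ne0 .
\end{equation}

Two constant states $U$ and $U'$ can meet along a line of direction $e(\vartheta)$, with both value functions continuous, exactly when $(\Pi(U')-\Pi(U))e(\vartheta)=0$. Write $U'=U+\eps(1,\hat r)$ and divide this equation by $\eps$. At $\eps=0$ it becomes $\cL\,(1,\hat r)^T=0$, which is solved by $(\vartheta,\hat r)=(\Theta,r)$. The Jacobian determinant with respect to $(\vartheta,\hat r)$ at this solution is
\[
\det\big((\partial_\eta\cL)R,\ \cL(0,1)^T\big)=\partial_\eta\det\cL\ne0 .
\]
So for small $\eps$ we obtain a smooth, locally unique family of jumps $U'=S_\eps U=U+\eps R+O(\eps^2)$, with angles $\vartheta(U,\eps)$. Local uniqueness gives $\vartheta(S_\eps U,-\eps)=\vartheta(U,\eps)$. Differentiating this identity at $\eps=0$, we get
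\begin{equation}
\label{eq:shock}
\vartheta(U,\eps)=\Theta(U)+\tfrac12q\eps+O(\eps^2).
\end{equation}

\subsection{Rooms with many equilibria.}
\subsubsection*{Example 1: A Triangle}
Fix a small $s>0$ and let $U_0=(\pi-s/2,\,s/2)$. Crowd $A$ walks to the left, crowd $B$ walks to the right, and both drift upward. By \eqref{eq:P}, the vectors $P_0^i=P^i(U_0)$ have arguments
\[
\arg P_0^A=\pi-\tfrac s2+\lambda_As+O(s^2),\qquad \arg P_0^B=\tfrac s2-\lambda_Bs+O(s^2).
\]
By \eqref{eq:test} these differ by slightly less than $\pi$. So
\[
\Omega=\{x:\ P_0^A\cdot x<0,\ \ P_0^B\cdot x<0,\ \ x_2>-1\}
\]
is a triangle with its apex at the origin. Let $\Gamma^A$ be its left side and $\Gamma^B$ its right side. All states near $U_0$ have the following property.
\begin{itemize}
\item[$(*)$] Each crowd moves strictly upward, and its direction points strictly into the room on every side other than its own exit.
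\end{itemize}
Hence the constant state $U_0$ is an equilibrium, with $\varphi_0^i=-P_0^i\cdot x$.

To obtain others, take a small $\eps>0$ and set
\[
U_1=S_\eps U_0,\qquad U_2=S_{-2\eps}U_1,\qquad U_3=S_{\eps'}U_2 .
\]
By \eqref{eq:turn} and the implicit function theorem, we can choose $\eps'=\eps+O(\eps^2)$ so that $P^A(U_3)$ is parallel to $P_0^A$. Write $\Theta_0=\Theta(U_0)$. By \eqref{eq:gnl} and \eqref{eq:shock}, the angles of the three jumps are, up to $O(\eps^2)$,
\[
\vartheta_1=\Theta_0+\tfrac12q\eps,\qquad\vartheta_2=\Theta_0,\qquad\vartheta_3=\Theta_0-\tfrac12q\eps .
\]

The vector $-e(\Theta_0)=e(-s/2+\eta)$ points to the right and downward. Choose $x_0$ in the relative interior of $\Gamma^A$, so close to its lower end that the three rays from $x_0$ in the directions $-e(\vartheta_j)$ leave the room through its base. Since $\vartheta_1>\vartheta_2>\vartheta_3$, they cut the room into four regions, which we number $0,1,2,3$ from the top. In region $j$ we set
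\[
U=U_j,\qquad \varphi^i(x)=\varphi_0^i(x_0)-P^i(U_j)\cdot(x-x_0),
\]
and on each ray we use the state above it.

The jump conditions make both $\varphi^i$ continuous, so (E1) holds. The exit $\Gamma^B$ and the part of $\Gamma^A$ above $x_0$ border region $0$, where nothing has changed. The rest of $\Gamma^A$ borders region $3$, and $\varphi^A=0$ there by the choice of $\eps'$.

It remains to check (E2). Since $\eta\ne0$ and $\sin(\psi+\eta)\ne0$, neither crowd walks parallel to $e(\Theta_0)$ in the state $U_0$. So for small $\eps$, all four directions of a given crowd cross all three rays transversally and in the same sense. From every point we can therefore follow $u^i$ along a broken line that crosses each ray at most once. By $(*)$, this line ends on $\Gamma^i$.

Each small $\eps>0$ thus gives an equilibrium. They are distinct, since the largest value of $a$ is $\pi-s/2+\eps$ and is taken on an open set. This proves that (a) implies (b), and the claim about triangles.

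The construction uses jumps of both signs in one characteristic family, so some of them violate the entropy condition. For a single crowd such a jump would trap the trajectories, and optimality would exclude it. Here the pedestrians walk through it.

\subsubsection*{Example 2: Smooth Equilibria}
One might hope to restore uniqueness by imposing an entropy condition. This fails for the exponential model. In that case \eqref{eq:key} equals $-\kappa_A\kappa_B^2\,g_Ag_B\sin^4\psi$, so $\eta>0$.

Let $C$ and $C'$ be the lower ends of $\Gamma^A$ and $\Gamma^B$ in Example 1. Keep the exits, and replace the base of the triangle by two walls $CQ$ and $QC'$, where $Q=C+t\,e(-s/2+\eta/2)$. For small $t>0$ the new room is a convex quadrilateral, and $QC'$ is as close to horizontal as we wish. On $CQ$, the inward normal components of the two directions in $U_0$ are $\sin(\eta/2)$ and $\sin(s-\eta/2)$. Both are positive, so $(*)$ still holds near $U_0$.

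Consider the characteristic line through $C$, which has direction $e(-s/2+\eta)$. Both exits lie on or above it. The corner $Q$ lies below it, at some vertical distance $\delta>0$. We place a simple wave in the part of the room below this line.

Let $\hat U(\alpha)$ solve $d\hat U/d\alpha=R(\hat U)$ with $\hat U(0)=U_0$. Take any $\chi\in C_c^\infty(-\delta,\delta)$ with small $C^1$ norm. For $y\in\R$, set $\alpha=\chi(y)$ and $U=\hat U(\alpha)$ on the line through $Q+(0,y)$ with angle $\Theta(\hat U(\alpha))$. These lines smoothly foliate a vertical strip containing $\cO$. So $U$ is smooth, and it equals $U_0$ on and above the characteristic through $C$.

Both $\nabla\alpha$ and $(D_UP^i)R$ are perpendicular to $e(\Theta)$, the latter because $\cL R=0$. Hence
\[
\nabla\times P^i=\det\big(\nabla\alpha,\,(D_UP^i)R\big)=0 .
\]
The room is convex, so $P^i=-\nabla\varphi^i$ for smooth functions $\varphi^i$. We normalize them to equal $\varphi^i_0$ above the characteristic, so that they vanish on their exits. Condition (E1) is the chain rule, and (E2) follows from $(*)$. Different restrictions of $\chi$ to $[0,\delta)$ give different equilibria. This completes the proof of Theorem \ref{thm:classification}. \qed

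\section{Low densities.}
\label{s:Low}
The equilibria constructed in section \ref{s:Uniform} are close to each other: their directions differ by $O(\eta)$. With variable densities the ambiguity can be as large as possible, and it affects the elliptical profiles too.

\begin{theorem}
\label{thm:low}
Consider any model \eqref{eq:model} with $g(0,\psi)=g(\bar\rho,0)=1$, and with $g(\bar\rho,\pi)>1$ for $\bar\rho>0$. For all $\rho_*>0$ and $\eps>0$, there are a room and smooth densities $0\le\rho^A,\rho^B\le\rho_*$ that admit two equilibria. For each crowd, the two direction fields differ by an angle greater than $\pi-\eps$ on a nonempty open set where that crowd has positive density.
\end{theorem}

The two densities will have disjoint supports, so the pointwise game has a unique solution everywhere. Multiple equilibria are well known in network models with asymmetric or head-on costs \cite{Watling,HMO}, where the loads on the edges change with the equilibrium. Here the densities are fixed and only the directions can change. We first build a network that amplifies a weak interaction, and then turn it into a room.

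\subsection{A bistable network.}
\label{ss:Network}
Normalize $c(0)=1$. Fix a smooth even function $\chi$ with values in $[0,\rho_*]$, positive exactly on $(-\frac12,\frac12)$. A \emph{cell} is a straight segment $|\xi|\le\frac32$ on which one crowd, its \emph{resident}, has density $\chi(\xi)$ and the other is absent. Outside the cells both densities vanish. Put
\[
\tau=\int_{-3/2}^{3/2}c(\chi)\,d\xi,\qquad \Delta=\int c(\chi)\big(g(\chi,\pi)-1\big)\,d\xi>0 .
\]
Crossing a cell takes the time $\tau$, except that a non-resident moving against the residents needs $\tau+\Delta$. We call travel times without these extra terms $\Delta$ \emph{base times}.

Choose an integer $n$ with $G:=n\Delta/2>\tau+1$, and let $\ell=n(\tau+G)$. Choose an integer $m$ with $m\Delta>\ell+G$. The $A$-half of the network, in which every cell has resident $A$, consists of the following parts; see Figure \ref{fig:network}.
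\begin{itemize}
\item A \emph{spine} runs horizontally to the right from $p_1=(0,H)$ through $q_1,p_2,\dots,q_n,p_{n+1}$. Each edge $p_jq_j$ is a cell, called a \emph{switch}. Each edge $q_jp_{j+1}$ has length $G$. The spine has base time $\ell$, and $p_{n+1}$ is an exit for $B$.
\item Straight \emph{branches} join each $q_j$ to a \emph{hub} at $(1,H-K)$. We take $K>\ell+2G$ so large that their lengths lie in $[K,K+1]$.
\item A straight \emph{trunk} descends from the hub to $-p_1$. We take $H$ so large that it can carry $m$ cells, and denote its base time by $T$.
\item From each of $p_1,\dots,p_n$, a \emph{dead end} of length $E=K+T+\ell+G$ leads straight up to an exit for $A$.
\end{itemize}
The $B$-half is the image of the $A$-half under $x\mapsto-x$, with the crowds exchanged. The two halves meet only at $\pm p_1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw (0,0)--(8.4,0);
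\foreach \x/\j in {0/1,2.8/2,5.6/3}{
  \draw[line width=2.5pt] (\x+0.25,0)--(\x+0.85,0);
  \draw (\x,0)--(\x,1.3) node[above]{\small $\Gamma^A$};
  \draw (\x+1.1,0)--(1.6,-1.6);
  \node[below left] at (\x+0.1,0) {\small $p_{\j}$};
  \node[above] at (\x+1.2,0) {\small $q_{\j}$};
}
\node[right] at (8.4,0) {\small $\Gamma^B$};
\node[below right] at (1.6,-1.6) {\small hub};
\draw (1.6,-1.6)--(0,-3.2) node[left]{\small $-p_1$};
\draw[line width=2.5pt] (1.35,-1.85)--(0.95,-2.25);
\draw[line width=2.5pt] (0.7,-2.5)--(0.3,-2.9);
\end{tikzpicture}
\caption{The $A$-half of the network, not to scale. Crowd $A$ occupies the thick segments.}
\label{fig:network}
\end{figure}

We orient the cells in two ways. Trunk cells always point away from their hub. In the \emph{forward} state every switch points from $p_j$ to $q_j$, and in the \emph{backward} state it points from $q_j$ to $p_j$. The $B$-half is oriented symmetrically.

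\begin{lemma}
\label{lem:network}
In either state, suppose that $B$ walks through its cells as they are oriented. Then every cell of $A$ is crossed in the direction of its orientation by an optimal route of $A$.
\end{lemma}

\begin{proof}
Let $\phi$ be the value function of $A$ on the network. From $-p_1$, crowd $A$ reaches an exit along the spine of $B$ in time $\ell+X$. Here $X=0$ in the forward state and $X=2G$ in the backward state. Any other simple route uses a branch or a dead end and takes at least $K$. So $\phi(-p_1)=\ell+X$.

Put $W=K+T+\ell+X=E+X-G$. A simple route to an exit can leave the spine of $A$ for the last time in three ways. A dead end costs $E$. A branch followed by the trunk costs at least $W$. Going from $p_1$ against the flow in the trunk of $B$, and then along a branch, costs at least $T+m\Delta+K>E$. Hence
\begin{equation}
\label{eq:spine}
\phi\ge\min\{E,W\}\ge K+T+\ell\qquad\text{on the spine of }A.
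\end{equation}
From the hub, the route through the trunk takes $T+\ell+X$, which is less than this bound. So it is optimal, and this settles the trunk cells.

In the forward state, $W=E-G$. From $p_j$, the route through $q_j$ and the hub takes at most $\tau+W+1<E$. A route with any other first edge takes at least $E$. For the edge to $q_{j-1}$ this follows from \eqref{eq:spine}, since that edge has length $G$.

In the backward state, $W=E+G$. From $q_j$, the route through $p_j$ and its dead end takes $\tau+E<E+G$. A route that starts with the branch takes at least $W$. One that starts toward $p_{j+1}$ takes at least $G+E$, by \eqref{eq:spine}.
\end{proof}

\subsection{From the network to a room.}
We need exact equilibria in two dimensions. To get them, we shape the corridors so that the residents' field in a cell depends only on the end through which they leave.

\begin{proof}[Proof of Theorem \ref{thm:low}]
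Replace each edge by a rectangular corridor of half-width $h$, prolonged by $h$ at both ends. The exits are the end walls at the exit vertices. In a cell we use coordinates $(\xi,y)$ with $|y|\le h$, and the density is $\chi(\xi)$. We call $\{|\xi|\le\frac12\}$ the \emph{core} of the cell.

From each cell remove four thin isosceles triangles with bases of length $h^2$. Two stand on the wall $y=-h$ and have tips at $(\pm1,h/2)$. Two stand on the wall $y=h$ and have tips at $(\pm(1+h),-h/2)$. We do this symmetrically under $x\mapsto-x$. For small $h$ the result is a room, and it does not depend on the state. Now fix a state, and let $\xi$ increase along the orientation of each cell.

\emph{Step 1: the fields in the cores.} Let $z=(1,h/2)$ and $\hat c(\xi)=c(\chi(\xi))$. On the core define
\[
\Phi(\xi,y)=\max_{|p|\le\min\hat c}\Big\{p\,\big(\tfrac h2-y\big)+\int_\xi^1\sqrt{\hat c^2-p^2}\,d\xi'\Big\}.
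\]
For small $h$ the maximizer is nondegenerate, smooth in $(\xi,y)$, and of size $O(h)$. So $\Phi$ is smooth, and
\[
\bar u=-\nabla\Phi/\hat c=\big(\sqrt{\hat c^2-p^2},\,p\big)/\hat c
\]
is a unit field within $O(h)$ of the orientation of the cell.

The value $\Phi$ is the least time in which a resident can reach $z$ within the cell. Indeed, $\hat c\,|\gamma'|\ge p\,y'+\sqrt{\hat c^2-p^2}\,\xi'$ along every path $\gamma=(\xi,y)$. For the maximizing $p$, equality holds on the ray $dy/d\xi=p/\sqrt{\hat c^2-p^2}$, which ends at $z$. This ray is monotone in $y$ and has slope $O(h)$, so it stays in the room.

\emph{Step 2: the best reply of $A$.} Prescribe $u^B=\bar u$ on the cores of $B$. Since $g(0,\cdot)=1$, this determines a continuous metric $F^A$ on the whole room. Let $\varphi^A$ be the corresponding minimum time to $\Gamma^A$. It is Lipschitz, and optimal paths exist because $F^A$ is convex in $v$.

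We claim that $\varphi^A$ is within $O(h)$ of the network value $\phi$ at the nearest point of the network. For the upper bound, follow the axes of the corridors, with detours of length $O(h)$ around the triangles. For the lower bound, note that making $\bar u$ exactly axial changes $F^A$ by a factor $1+O(h)$. The resulting metric is convex and even in the transversal component of $v$, so dropping this component does not increase it. Thus a passage along a corridor takes at least its network time minus $O(h)$. Optimal paths have bounded length, so they pass from one junction to another a bounded number of times. The claim follows.

By Lemma \ref{lem:network}, in each cell of $A$ the value of $\phi$ at $\xi=-\frac54$ exceeds its values on the core by at least $\frac34$. Since $\varphi^A$ decreases along optimal paths, for small $h$ an optimal path from the core never reaches the section $\xi=-\frac54$. It must therefore reach the section $\xi=1+h$ before leaving the cell.

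Consider the part of this path that ends at its first visit to $\xi=1+h$ and begins at its last previous visit to $\xi=\frac12$. Both densities vanish there, so this part is a Euclidean shortest path and can bend only at $z$. If it were straight, its slope would be at most $4h$ in absolute value. That is impossible, since $y\ge h/2$ at $\xi=1$ and $y\le-h/2$ at $\xi=1+h$. So the path passes through $z$, and Step 1 gives
\begin{equation}
\label{eq:core}
\varphi^A=\varphi^A(z)+\Phi\qquad\text{on each core of }A.
\end{equation}

\emph{Step 3: the equilibrium.} Apply Lemma \ref{lem:field} to $\omega=d\varphi^A$ and $F^A$ to obtain a field $u^A$. By \eqref{eq:core}, the identity \eqref{eq:chain} remains true if we redefine $u^A=\bar u$ on the cores of $A$. By \eqref{eq:support}, optimal paths still follow $u^A$.

Set $u^B(x)=-u^A(-x)$ and $\varphi^B(x)=\varphi^A(-x)$. On the cores of $B$, this is the field prescribed in Step 2. So (E1) and (E2) hold for $A$, and by symmetry for $B$. Each of the two states thus gives an equilibrium. On the cores of the switches, the residents' directions in these two equilibria are opposite up to $O(h)$.
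\end{proof}

\section{Conclusions.}
\label{s:Conclude}
Uniqueness in the pointwise game does not make a two-crowd model consistent. We have found two separate obstacles. The first is local: the characteristics of the HJI system need not be the pedestrians' trajectories, and optimality then fails to supply the entropy and boundary conditions that the system needs. Under the hypotheses of Theorem \ref{thm:classification}, only ellipses with a focus at the origin avoid it. The second is global: a long enough room can amplify an arbitrarily weak interaction. A consistency test must therefore use more than an upper bound on the densities, as the condition $L\Lambda<1-\theta$ does.

These results favor the penalty \eqref{eq:randers} over \eqref{eq:exp}. The two agree to first order in $\kappa$, and \eqref{eq:randers} can be calibrated to any head-on slowdown. Its profiles are strictly convex at all densities, and an equilibrium exists for all continuous densities. The uniqueness condition can be checked from the densities and the room before the game is solved.

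Several questions remain open. We do not know whether the exponential model has an equilibrium in every room. It would be useful to extend Theorem \ref{thm:ellipses} to discontinuous densities and to grid discretizations. Finally, all our results concern a single time slice. The strong convergence in Theorem \ref{thm:ellipses}(iii) may help in coupling the game to \eqref{eq:conservation}, but we make no claim about that evolution problem.

\appendix
\section{Direction Fields for Calibrated Forms}
\label{app:lemma}
Here we prove Lemma \ref{lem:field}. At the vertices of $\partial\Omega$ we define $u$ arbitrarily. A path has zero velocity at almost every time that it spends at a vertex, and both sides of \eqref{eq:chain} then vanish. From now on, $x$ is not a vertex. Write $w_x=\sum_jN_j(x)\varphi^j$, with the coefficients frozen at $x$.

The set $\cO$ is convex near $x$. Applying (C1) to segments, we get
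\begin{equation}
\label{eq:local}
w_x(z)-w_x(y)\le F(x,y-z)+o(1)\,|y-z|\qquad\text{as } y,z\to x\text{ in }\cO .
\end{equation}

\emph{Points outside the exit.} Let $x\notin\Gamma$, and let $\gamma$ be a unit-speed path from $x$ given by (C2). Equality in (C1) holds on each of its subpaths. So by Jensen's inequality,
\[
w_x(x)-w_x(\gamma(t))=\int_0^tF(x,\gamma')+o(t)\ge F(x,\gamma(t)-x)+o(t).
\]
The integral is bounded below by a positive multiple of $t$. Since $w_x$ is Lipschitz, so is $|\gamma(t)-x|$ for small $t$. Combining this with \eqref{eq:local}, we find $u\in S^1$ and points $y_m\to x$ in $\cO$ such that, with $r_m=|y_m-x|>0$,
\begin{equation}
\label{eq:secant}
\frac{y_m-x}{r_m}\to u,\qquad\frac{w_x(x)-w_x(y_m)}{r_m}\to F(x,u).
\end{equation}

The set of pairs $(x,u)$ admitting such a sequence is Borel. Indeed, it is the intersection over $k$ of the relatively open sets of pairs for which some $y$ with $0<|y-x|<1/k$ makes both errors in \eqref{eq:secant} less than $1/k$. Its sections are nonempty and compact. A Borel set with nonempty compact sections has a Borel selection \cite[Theorem 28.8]{Kechris}, and we let $u(x)$ be one.

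Now let $\gamma$ be any path with $\gamma(t)=x$, where $t$ is an interior time at which $\gamma$ and all the $\varphi^j\circ\gamma$ are differentiable. Put $v=\gamma'(t)$. For $\alpha\in\R$, apply \eqref{eq:local} with $y=y_m$ and $z=\gamma(t+\alpha r_m)$. Dividing by $r_m$ and using \eqref{eq:secant}, we obtain in the limit
\[
\alpha\,\omega(\gamma'(t))+F(x,u(x))\le F(x,u(x)-\alpha v).
\]
This holds for both signs of $\alpha$, with equality at $\alpha=0$. Differentiating there gives \eqref{eq:chain}.

\emph{Points of the exit.} Let $x\in\Gamma$, and let $\mathbf t$ be a unit tangent to the side containing $x$. Put $d(x)=\sum_jN_j(x)\,\partial_{\mathbf t}\varphi^j(x)$ if these tangential derivatives exist, and $d(x)=0$ otherwise. By \eqref{eq:local}, $-F(x,-\mathbf t)\le-d(x)\le F(x,\mathbf t)$. As $u$ runs from $-\mathbf t$ to $\mathbf t$ through the outward half circle, $\nabla_vF(x,u)\cdot\mathbf t$ increases strictly and continuously from the first of these bounds to the second. Let $u(x)$ be the direction at which it equals $-d(x)$. This choice is Borel in $x$.

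Suppose that a path passes through $x$ at a time of differentiability, as above. Its velocity $v$ is parallel to $\mathbf t$, because the path stays in $\cO$. If $v=0$, both sides of \eqref{eq:chain} vanish. If $v\ne0$, the Lipschitz continuity of the $\varphi^j$ shows that their tangential derivatives exist and that $\omega(\gamma')=d(x)\,v\cdot\mathbf t$. This is again \eqref{eq:chain}.

Finally, along a unit-speed path from (C2), the identity \eqref{eq:chain} gives $\nabla_vF(\gamma,u(\gamma))\cdot\gamma'=F(\gamma,\gamma')$ almost everywhere. By strict convexity, $\gamma'=u(\gamma)$. \qed

\begin{thebibliography}{99}
\bibitem{BRS} D. Bao, C. Robles, and Z. Shen, \emph{Zermelo navigation on Riemannian manifolds}, J. Differential Geom. 66 (2004), 377--435.

\bibitem{BoltePauwels} J. Bolte and E. Pauwels, \emph{Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning}, Math. Program. 188 (2021), 19--51.

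\bibitem{BP} A. Bressan and F. S. Priuli, \emph{Infinite horizon noncooperative differential games}, J. Differential Equations 227 (2006), 230--257.

\bibitem{BS1} A. Bressan and W. Shen, \emph{Small BV solutions of hyperbolic noncooperative differential games}, SIAM J. Control Optim. 43 (2004), 194--215.

\bibitem{BS2} A. Bressan and W. Shen, \emph{Semi-cooperative strategies for differential games}, Internat. J. Game Theory 32 (2004), 561--593.

\bibitem{CV} E. Cartee and A. Vladimirsky, \emph{Anisotropic challenges in pedestrian flow modeling}, Commun. Math. Sci. 16 (2018); arXiv:1706.06217.

\bibitem{DS} A. Davini and A. Siconolfi, \emph{A generalized dynamical approach to the large time behavior of solutions of Hamilton-Jacobi equations}, SIAM J. Math. Anal. 38 (2006), 478--502.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

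\bibitem{HMO} T. Hanaka, N. Melissinos, and H. Ono, \emph{Game-theoretic and algorithmic analyses of multi-agent routing under crossing costs}, arXiv:2602.03455, 2026.

\bibitem{Hanseler} F. S. H\"anseler, W. H. K. Lam, M. Bierlaire, G. Lederrey, and M. Nikoli\'c, \emph{A dynamic network loading model for anisotropic and congested pedestrian flows}, Transportation Res. Part B 95 (2017), 149--168.

\bibitem{Hughes} R. L. Hughes, \emph{A continuum theory for the flow of pedestrians}, Transportation Res. Part B 36 (2002), 507--535.

\bibitem{Jiang} Y. Jiang, T. Xiong, S. C. Wong, C.-W. Shu, M. Zhang, P. Zhang, and W. H. K. Lam, \emph{A reactive dynamic continuum user equilibrium model for bi-directional pedestrian flows}, Acta Math. Sci. 29 (2009), 1541--1555.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Lax} P. D. Lax, \emph{Hyperbolic systems of conservation laws II}, Comm. Pure Appl. Math. 10 (1957), 537--566.

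\bibitem{Watling} D. Watling, \emph{Asymmetric problems and stochastic process models of traffic assignment}, Transportation Res. Part B 30 (1996), 339--357.

\bibitem{Wong} S. C. Wong et al., \emph{Bidirectional pedestrian stream model with oblique intersecting angle}, J. Transportation Engineering 136 (2010), 234--242.
\end{thebibliography}

\end{document}
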